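\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Only Periodic Forcing Guarantees Almost Periodic Response\\ For Monotone Equations And Nonexpansive Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm}
\noindent{\bf Abstract:} We determine the almost periodic functions $f$ for which every precompact solution of $u'+Au\ni f(t)$ is asymptotically almost periodic, whatever the maximal monotone operator $A$ and the ambient Hilbert space. They are exactly the periodic ones. For every other $f$ the property fails for a $C^\infty$ Lipschitz operator arbitrarily close to a fixed linear one. For quasi-periodic forcing of class $C^1$, such as $\cos t+\cos\omega t$ with any irrational $\omega$, it already fails in finite dimension. This proves the converse of a theorem of Haraux and decides his problem of 1977 for each individual forcing term. As applications, we obtain the same characterization for forced iterations of nonexpansive mappings, and we show that the general viscosity implicit midpoint rule, by contrast, converges strongly to an almost periodic orbit whenever there is one.

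\section{Introduction}

In what follows $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A mapping $S:H\to H$ is \emph{nonexpansive} if it is $1$-Lipschitz. We write $Q$ for a contraction with constant $\alpha\in(0,1)$, and $B$ for a bounded linear operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$. A possibly multivalued operator $A$ is \emph{monotone} if $\langle y-y',x-x'\rangle\ge0$ for $y\in Ax$ and $y'\in Ax'$, and \emph{maximal monotone} if it has no proper monotone extension. A function on $\R$, or a sequence on $\Z$, is \emph{almost periodic} if it is a uniform limit of trigonometric polynomials. We call $u$ \emph{asymptotically almost periodic} if $u(t)-\phi(t)\to0$ as $t\to+\infty$ for some almost periodic $\phi$, and \emph{precompact} if its range is precompact.

\vspace{.25cm}
Moudafi \cite{Moudafi} and Marino and Xu \cite{Marino} developed viscosity methods for selecting a fixed point of $S$. Alghamdi {\it et al.} \cite{Alghamdi} and Xu {\it et al.} \cite{Xu1} brought the implicit midpoint rule into this setting. In 2016, Rizvi \cite{Rizvi} combined these ideas in the scheme
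\begin{equation}\label{e11}
x_{n+1}=\alpha_n\gamma Q(x_n)+(I-\alpha_nB)S\Big(\frac{x_n+x_{n+1}}2\Big),\qquad 0<\gamma<\bar\gamma/\alpha .
\end{equation}
The last application in \cite{Rizvi} is to Browder's periodic solutions of monotone evolution equations \cite{Browder}. There $S$ is the period map, so the long-time behavior of the equation is reduced to one nonexpansive mapping. If the forcing has two incommensurable frequencies, there is no period map. One would like to know for which forcing terms the conclusions of the periodic theory survive.

\vspace{.25cm}
In 1977, Haraux posed the following problem, see \cite[Problem 1.1]{HarauxP}. Let $A$ be maximal monotone and $f$ almost periodic. Is every precompact solution of
\begin{equation}\label{e12}
u'(t)+Au(t)\ni f(t),\qquad t\ge0,
\end{equation}
asymptotically almost periodic? The autonomous case goes back to Dafermos and Slemrod \cite{DS}. In 1983, Haraux \cite{Haraux83} gave a positive answer for periodic $f$. He also gave a counterexample $u'+c(t)Ju=0$ in which the operator itself depends on time. For \eqref{e12} the answer is positive if $A$ is linear or a subdifferential, see \cite{HarauxP}, and in dimension at most two \cite{Haraux87}. A positive answer in all finite dimensions was stated in \cite{HM}, but the proof contains an error, as explained in \cite[Remark 1.1]{HarauxP}. The problem is listed there as open even for operators of class $C^1$.

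\vspace{.25cm}
We say that an almost periodic $f:\R\to H$ has \emph{property} (E) if, for every Hilbert space $X\supset H$ and every maximal monotone $A$ on $X$, all precompact solutions of \eqref{e12} are asymptotically almost periodic. A single counterexample to Haraux's problem would leave room for a positive theory under smoothness or Diophantine assumptions on $f$. We prove that there is no such room:
\begin{center}
\emph{$f$ has property {\rm (E)} if and only if $f$ is periodic.}
\end{center}
Theorem \ref{T1} constructs a smooth operator for an arbitrary nonperiodic $f$. Theorem \ref{T2} constructs a finite-dimensional one for nonperiodic quasi-periodic $f$ of class $C^1$. In Section 4 we return to nonexpansive mappings and to the scheme \eqref{e11}.

\vspace{.25cm}
The construction borrows three classical ideas. The first is the method of successive conjugations of Anosov and Katok \cite{AK}; for the role of resonances in linear systems on nonabelian compact groups, see Eliasson \cite{Eliasson}. The second is the matrix product behind the Rudin--Shapiro polynomials \cite{Rudin}. The third is the normal twist of Nash \cite{Nash}. The new task is to realize such a motion with an operator that is monotone and independent of time, using only a prescribed forcing term.

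\section{Preliminaries}

This section collects the tools for the main proofs. Solutions of \eqref{e12} are understood as in \cite{Brezis}; those we construct are of class $C^1$. For almost periodic functions we refer to \cite{AP}. The group generated by the Fourier exponents of $f$ is denoted by ${\rm Mod}(f)$. If $f$ is not periodic, this group is dense in $\R$, so it has arbitrarily small positive elements.

Complex spaces are regarded as real Hilbert spaces, and $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product. Matrices carry the operator norm. The class $C_b^\infty$ consists of the smooth maps that are bounded together with each derivative. A smooth vector field $V$ is \emph{regular} if
$$\|V\|_r:=\|V(0)\|+\sum_{k=1}^r\sup\|d^kV\|<\infty\qquad\text{for all }r .$$
If moreover $\langle dV(h),h\rangle\ge0$ at every point and for every $h$, then $V$ is maximal monotone.

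\begin{lemma}\label{l1} The following facts are known.
\begin{enumerate}
\item[(i)] {\rm\cite{Haraux83}} Every continuous periodic function has property {\rm(E)}.
\item[(ii)] {\rm(Fr\'echet's criterion, see \cite{RS})} A bounded continuous function on $[0,\infty)$, or a bounded sequence, is asymptotically almost periodic if and only if its forward translates are precompact in the supremum norm.
\item[(iii)] {\rm\cite{Goebel}} If $S$ is nonexpansive on $H$, $x_l\rightharpoonup x$ and $x_l-Sx_l\to0$, then $Sx=x$.
\item[(iv)] {\rm\cite{Xu}} Let $s_k\ge0$ and $s_{k+1}\le(1-a_k)s_k+o(a_k)+c_k$, where $a_k\in(0,1)$, $\sum a_k=\infty$ and $\sum|c_k|<\infty$. Then $s_k\to0$.
\end{enumerate}
\end{lemma}

Let $Y_0=\ell^2(H)$, with coordinates $p_0,p_1,\dots$, and identify $H$ with the coordinate $p_0$. Put $(Lp)_k=p_k-\frac12p_{k-1}$, where $p_{-1}=0$. Then $\langle Lp,p\rangle\ge\frac12\|p\|^2$. For almost periodic $f$, the equation $p'+Lp=f$ has the almost periodic solution
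\begin{equation}\label{e21}
p_k(t)=2^{-k}\int_0^\infty\frac{s^k}{k!}e^{-s}f(t-s)\,ds,\qquad k\ge0 .
\end{equation}
The next lemma recovers the phases of $f$ approximately from the state $p(t)$.

\begin{lemma}\label{l2}
Let $\mu\in{\rm Mod}(f)$ and $\eta>0$. There are $g\in C_b^\infty(Y_0,\C)$ and $\tau\in C_b^\infty(Y_0,[0,1])$ such that $|g|\le1$, $|g|=1$ on $\{\tau>0\}$, and
$$\tau(p(t))=1,\qquad |g(p(t))-e^{i\mu t}|\le\eta\qquad\text{for all }t\in\R.$$
\end{lemma}

\begin{proof}
Let $\lambda$ be a Fourier exponent of $f$. Choose $e\in H$ such that $\varphi=\langle f,e\rangle$ has a Fourier coefficient $c\ne0$ at $\lambda$. Approximation of $\varphi$ by trigonometric polynomials shows that
$$\frac{\eps}{c}\int_0^\infty e^{(i\lambda-\eps)s}\varphi(t-s)\,ds\longrightarrow e^{i\lambda t}\quad\text{uniformly as }\eps\downarrow0 .$$
The functions $s^ke^{-s}$ span a dense subspace of $L^1(0,\infty)$, by uniqueness of the Laplace transform. Hence $e^{i\lambda t}$ is a uniform limit of finite linear combinations of the functions $\langle p_k(t),e\rangle$.

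Taking products and conjugates, we approximate $e^{i\mu t}$ uniformly by $g_0(p(t))$, where $g_0$ is a polynomial in finitely many continuous linear functionals. A cutoff in these functionals, equal to $1$ along $p$, makes $g_0$ of class $C_b^\infty$. To obtain $g$, compose $g_0$ with a smooth map into the closed unit disc that equals $z/|z|$ for $|z|\ge\frac12$. To obtain $\tau$, compose $g_0$ with a smooth function into $[0,1]$ that is $0$ for $|z|\le\frac12$ and $1$ for $|z|\ge\frac34$.
\end{proof}

A smooth matrix function $\Phi$ is called \emph{horizontal} on an open set if $\Phi^*\Phi=I$ and $\Phi^*d\Phi=0$ there. Multiplying a column by a variable phase destroys this property. It can be restored at the price of a small component in one more direction. For a unit vector $v\in\C^2$ and an integer $M\ge1$, put $\Pi=vv^*$, $\sigma=(M+1)^{-1/2}$, $\rho=\sqrt M\,\sigma$, and
\begin{equation}\label{e22}
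Z(\chi)=\begin{pmatrix}I-\Pi+\rho\chi\Pi\\ \sigma\bar\chi^Mv^*\end{pmatrix}\in\C^{3\times2},\qquad
\Lambda=\begin{pmatrix}i\Pi&0\\0&-iM\end{pmatrix}\in\C^{3\times3}.
\end{equation}

\begin{lemma}\label{l3}
For $\chi=e^{i\vartheta}$ we have
$$Z^*Z=I,\qquad \frac{dZ}{d\vartheta}=\Lambda Z,\qquad Z^*\Lambda Z=0,\qquad
\Big\|Z-\begin{pmatrix}I-\Pi+\chi\Pi\\0\end{pmatrix}\Big\|\le2\sigma .$$
If $\Phi$ is horizontal with three columns and $\chi$ is a smooth function of modulus one, then $\Phi Z(\chi)$ is horizontal.
\end{lemma}

\begin{proof}
The four relations follow from \eqref{e22}, since $\rho^2+\sigma^2=1$, $\rho^2=M\sigma^2$ and $1-\rho\le\sigma$. Locally $\chi=e^{i\vartheta}$, and then $(\Phi Z)^*d(\Phi Z)=Z^*\Lambda Z\,d\vartheta=0$.
\end{proof}

Let $v_j=(1,0)^T$ for odd $j$, let $v_j=2^{-1/2}(1,1)^T$ for even $j$, and put $\Pi_j=v_jv_j^*$. For a sequence satisfying
\begin{equation}\label{e23}
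0<\mu_{j+1}\le4^{-j}\mu_j,\qquad j\ge1,
\end{equation}
define the unitary matrices $R_j(t)=I-\Pi_j+e^{i\mu_jt}\Pi_j$ and $U_j=R_1\cdots R_j$, with $U_0=I$.

\begin{lemma}\label{l4}
Let $W_j$, $j\ge0$, be almost periodic functions whose values are linear isometries of $\C^2$ into a complex Hilbert space. Suppose that
\begin{equation}\label{e24}
\sup_t\|W_j(t)-W_{j-1}(t)R_j(t)\|\le2^{-j},\qquad j\ge1 .
\end{equation}
Then $W_j$ converges locally uniformly to a function $W$. For every $\xi\in\C^2$, the function $W\xi$ is precompact, and for every almost periodic $\phi$,
$$\limsup_{T\to\infty}\frac1T\int_0^T\|W(t)\xi-\phi(t)\|^2dt\ge\|\xi\|^2 .$$
\end{lemma}

\begin{proof}
We have $W_jU_j^*-W_{j-1}U_{j-1}^*=(W_j-W_{j-1}R_j)U_j^*$. Thus $W_jU_j^*$ converges uniformly to an almost periodic function $E$ with isometric values. Since $\|R_j(t)-I\|\le\mu_j|t|$, the $U_j$ converge to a unitary function $U$, and $\|U(t)-U_j(t)\|\le2\mu_{j+1}|t|$. Hence $W=EU$, and $W\xi$ is precompact.

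Expand $U_j$ as a sum of $2^j$ exponentials. Their frequencies are the subset sums of $\mu_1,\dots,\mu_j$, and any two differ by at least $\mu_j$. Each coefficient is a product of $j$ rank-one projections, taken alternately from two orthonormal bases whose mutual Hermitian products have modulus $2^{-1/2}$. So each coefficient has norm $2^{-(j-1)/2}$. For a given $\lambda\in\R$, at most one frequency is at distance less than $\mu_j/2$ from $\lambda$. With $T_j=2^{j+2}/\mu_j$, we obtain
$$\Big\|\frac1{T_j}\int_0^{T_j}U(t)e^{-i\lambda t}dt\Big\|
\le2^{-(j-1)/2}\Big(1+\frac{2^{j+2}}{T_j\mu_j}\Big)+2\mu_{j+1}T_j\le2^{(3-j)/2}+2^{3-j}\to0 .$$
The function $E^*\phi$ is a uniform limit of trigonometric polynomials. Therefore the mean of $\langle W\xi,\phi\rangle=\langle U\xi,E^*\phi\rangle$ over $[0,T_j]$ tends to zero. It remains to use $\|W\xi-\phi\|^2\ge\|\xi\|^2-2\langle W\xi,\phi\rangle$.
\end{proof}

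The last lemma makes a state-dependent rotation monotone, up to a loss in the state variable alone.

\begin{lemma}\label{l5}
Let $Y$ be a Hilbert space. Let $\Omega:Y\to\C^{m\times m}$, $E:Y\to\C^{m\times m'}$ and $\zeta:Y\to[0,1]$ be of class $C_b^\infty$, with $\Omega^*=-\Omega$ and
$$E^*E=I,\qquad E^*(d\Omega)E=0\qquad\text{on }\{\zeta>0\}.$$
Put $F=I-\zeta EE^*$, and let $N$ be a seminorm on $Y$ such that, at every point,
$$\|d\Omega(h)\|\le N(h),\qquad\|dF(h)\|\le N(h),\qquad\|d^2F(h,h)\|\le N(h)^2.$$
Then there is a regular vector field $V$ on $Y\oplus\C^m$ such that
\begin{enumerate}
\item[(i)] $\langle dV(h,v),(h,v)\rangle\ge-18N(h)^2$ at every point;
\item[(ii)] $V(y,w)=(0,-\Omega(y)w)$ if $\zeta(y)=1$, $w\in{\rm range}\,E(y)$ and $\|w\|\le\frac18$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $N=N(h)$ and note that $\|F\|\le1$. We claim that
\begin{equation}\label{e25}
|\langle d\Omega(h)w,v\rangle|\le N\big(\|Fw\|\|v\|+\|w\|\|Fv\|\big).
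\end{equation}
This is clear where $\zeta=0$. Elsewhere put $P=EE^*$. Then
$$\langle d\Omega(h)w,v\rangle=\langle d\Omega(h)(I-P)w,v\rangle+\langle d\Omega(h)Pw,(I-P)v\rangle,$$
and $\|(I-P)x\|\le\|Fx\|$ for all $x$. This proves \eqref{e25}.

Define $G(y,w)=\|F(y)w\|^2(1+\|w\|^2)$ and $V_0=\nabla G-(0,\Omega w)$. The first two derivatives of $z=Fw$ in the direction $(h,v)$ are
$$z_1=Fv+dF(h)w,\qquad z_2=2dF(h)v+d^2F(h,h)w .$$
For $\|w\|\le\frac14$, the second derivative of $G$ in this direction satisfies
\begin{align*}
d^2G&=2(\|z_1\|^2+\langle z,z_2\rangle)(1+\|w\|^2)+8\langle z,z_1\rangle\langle w,v\rangle+2\|z\|^2\|v\|^2\\
&\ge\|z_1\|^2+\|z\|^2\|v\|^2-3\|z\|\|z_2\|\\
&\ge\|z_1\|^2+\|z\|^2\|v\|^2-6N\|z\|\|v\|-3N^2 .
\end{align*}
The right side of \eqref{e25} is at most $N(\|z\|\|v\|+\|z_1\|+N)$, and $\langle\Omega v,v\rangle=0$. Hence, for $\|w\|\le\frac14$,
$$\langle dV_0(h,v),(h,v)\rangle\ge\|z_1\|^2-N\|z_1\|+\|z\|^2\|v\|^2-7N\|z\|\|v\|-4N^2\ge-17N^2 .$$

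Choose a smooth $\kappa:\C^m\to[0,1]$ that is $1$ for $\|w\|\le\frac16$ and $0$ for $\|w\|\ge\frac14$. Choose a smooth convex $\theta$ that vanishes on $(-\infty,\frac1{64}]$ and has $\theta'=1$ on $[\frac1{36},\infty)$. Put
$$V=\kappa(w)V_0+c\,\big(0,\theta'(\|w\|^2)w\big).$$
For $\|w\|\le\frac14$ we have $|\langle V_0,(h,v)\rangle|\le N+C\|v\|$. So the derivative of $\kappa$ contributes at least $-N^2-C'\|v\|^2$ to the form in (i), and it contributes only where $\|w\|\ge\frac16$. The last summand of $V$ is monotone and contributes at least $c\|v\|^2$ there. Taking $c=C'$ gives (i). The field $V$ is regular, and (ii) holds because $\nabla G=0$ where $Fw=0$.
\end{proof}

\section{Almost Periodically Forced Monotone Equations}

We now prove that property (E) fails for every nonperiodic forcing term. Let
$$X=Y_0\oplus\Big\{(y_j)_{j\ge1}\subset\C:\ \sum_j4^{-j}|y_j|^2<\infty\Big\}\oplus\ell^2(\C),$$
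where the middle summand carries the indicated weighted norm. Let $A_0=L\oplus0\oplus0$, and let $P_0$ be the orthogonal projection of $X$ onto $Y_0$. Neither $X$ nor $A_0$ depends on $f$.

\begin{theorem}\label{T1}
Let $f:\R\to H$ be almost periodic and not periodic, let $r\ge1$ be an integer and let $\delta>0$. There is a regular vector field $A$ on $X$ with $\|A-A_0\|_r\le\delta$ and
\begin{equation}\label{e31}
\langle Ax-Ax',x-x'\rangle\ge\tfrac14\|P_0(x-x')\|^2,\qquad x,x'\in X,
\end{equation}
with the following property. The equation $u'+Au=f$ has an almost periodic solution, and it also has a precompact solution $u:\R\to X$ such that
\begin{equation}\label{e32}
\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|u(t)-\phi(t)\|^2dt\Big)^{1/2}\ge\frac18
\end{equation}
for every almost periodic $\phi$. No solution starting at distance less than $\frac18$ from $u(0)$ is asymptotically almost periodic.
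\end{theorem}

\begin{proof}
Let $Y_j$ be the space of the variables $(p,y_1,\dots,y_j)$, and regard $\C^m$ as the first $m$ coordinates of $\ell^2(\C)$. A vector field or matrix on a coordinate subspace is extended by composing with the orthogonal projection onto that subspace. Fix real functions $a,b\in C_c^\infty(\C^2)$ such that
$$a(y,z)={\rm Arg}(y/z),\qquad b(y,z)={\rm Im}(z/y)\qquad\text{if }|z|=1\text{ and }|y-z|\le\tfrac12 .$$

We construct by induction almost periodic curves $q_j=(p,y_1,\dots,y_j)$ in $Y_j$ and functions
$$\Psi_j\in C_b^\infty(Y_j,\C^{(j+2)\times2}),\qquad\zeta_j\in C_b^\infty(Y_j,[0,1]),$$
such that $\Psi_j$ is horizontal on $\{\zeta_j>0\}$ and $\zeta_j(q_j(t))=1$ for all $t$. We put $W_j(t)=\Psi_j(q_j(t))$, which is almost periodic with isometric values. Stage $j$ also produces numbers $\mu_j,\eps_j>0$ and a regular vector field $A_j$. We start with $q_0=p$ from \eqref{e21}, $\Psi_0=I$, $\zeta_0=1$ and $\eps_0=1$.

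Let $j\ge1$. The parameters of stage $j$ are chosen in the order $M$, $n$, $\mu$, $(g,\tau)$, $\eps$. For a direction $h\in X$, write $h_0=P_0h$, let $h_i$ be its component along the coordinate $y_i$, and let $h_{<j}$ be its component in $Y_{j-1}$.

\vspace{.25cm}
First, we construct two auxiliary vector fields. Use \eqref{e22} with $v=v_j$ and with $M$ so large that $2\sigma\le2^{-j-1}$. Put
$$\Phi=\begin{pmatrix}\Psi_{j-1}&0\\0&1\end{pmatrix},\qquad\Xi=\Phi\Lambda\Phi^* .$$
On $\{\zeta_{j-1}>0\}$ the function $\Phi$ is horizontal, so $\Phi^*(d\Xi)\Phi=0$. Lemma \ref{l5} with $(\Omega,E,\zeta)=(\Xi,\Phi,\zeta_{j-1})$ gives a regular field $V_1$ with
$$\langle dV_1(h),h\rangle\ge-C_0\|h_{<j}\|^2 .$$

For an integer $n\ge1$ and a positive $\mu\in{\rm Mod}(f)$, take $g$ and $\tau$ from Lemma \ref{l2} with $\eta=1/(4n)$. On $Y_j$ define
$$\chi=g\exp\Big(\frac in\,a(y_j,g^n)\Big),\qquad\Psi_j=\Phi Z(\chi),\qquad\zeta_j=\tau\zeta_{j-1},\qquad\Omega=b(y_j,g^n)\,\Xi .$$
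On $\{\zeta_j>0\}$ we have $|\chi|=1$. By Lemma \ref{l3}, $\Psi_j$ is horizontal there and
$$\Psi_j^*(d\Omega)\Psi_j=d\big(b(y_j,g^n)\big)\,Z^*\Lambda Z+b(y_j,g^n)\,Z^*\Phi^*(d\Xi)\Phi Z=0 .$$
So Lemma \ref{l5} applies to $(\Omega,\Psi_j,\zeta_j)$ and gives a regular field $V_2$.

The functions $g,\tau,\Phi,\zeta_{j-1}$ do not depend on $y_j$, and $|g|,\tau\le1$. Hence the first and second derivatives with respect to $y_j$ of $\Omega$ and of $I-\zeta_j\Psi_j\Psi_j^*$ are bounded independently of $n,\mu,g,\tau$. We may therefore use the seminorm
$$N(h)=C_1\|h_j\|+C_2\|h_{<j}\|,$$
where $C_1\ge1$ is \emph{independent of $n,\mu,g,\tau$}. The constant $C_2$ may depend on them, and is taken large enough to cover all other derivatives, including the mixed ones. Now fix $n\ge\max\{2^{j+1},144C_1^2\}$. Then
$$\frac1n\langle dV_2(h),h\rangle\ge-\frac14\|h_j\|^2-36C_2^2\|h_{<j}\|^2 .$$

\vspace{.25cm}
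Next, we define $A_j$. Let ${\bf e}_j$ be the coordinate vector of $y_j$, and put
\begin{equation}\label{e33}
A_j=\mu\big[V_1-in\,y_j{\bf e}_j\big]+\eps\Big[\frac1nV_2+(y_j-g^n){\bf e}_j\Big].
\end{equation}
The field $in\,y_j{\bf e}_j$ is linear and skew. The field $(y_j-g^n){\bf e}_j$ contributes at least $\frac12\|h_j\|^2-C\|h_0\|^2$ to the quadratic form. Consequently
$$\langle dA_j(h),h\rangle\ge\frac\eps4\|h_j\|^2-(\mu C_0+\eps C_3)\|h_{<j}\|^2 .$$
The first bracket in \eqref{e33} and $C_0$ are independent of $\mu,g,\tau,\eps$. The second bracket and $C_3$ are independent of $\eps$. Since $f$ is not periodic, we can choose first $\mu=\mu_j\in{\rm Mod}(f)$ and then $\eps=\eps_j$ so small that \eqref{e23} is respected and
\begin{gather}
\|A_j\|_{r+j}\le2^{-j}\delta,\qquad M(\mu+\eps\sup|b|)\le2^{-j},\label{e34}\\
\langle dA_j(h),h\rangle\ge\frac{\eps_j}4\|h_j\|^2-2^{-j-2}\sum_{i=0}^{j-1}\eps_i\|h_i\|^2 .\label{e35}
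\end{gather}

\vspace{.25cm}
Next, we define the new coordinate of the curve. Put $z(t)=g(p(t))^n$ and
$$y_j(t)=\eps\int_0^\infty e^{(in\mu-\eps)s}z(t-s)\,ds .$$
This function is almost periodic and satisfies
\begin{equation}\label{e36}
y_j'-in\mu y_j+\eps(y_j-z)=0 .
\end{equation}
Clearly $\zeta_j(q_j(t))=1$. We have $|z|=1$ and $|z-e^{in\mu t}|\le\frac14$. The integral formula gives $|y_j-e^{in\mu t}|\le\frac14$, and so $|y_j-z|\le\frac12$. Along $q_j$ it follows that
$$\chi^n=\frac{y_j}{|y_j|},\qquad|\chi-e^{i\mu t}|\le\frac1{4n}+\frac{\pi}{6n}\le\frac1n .$$
By Lemma \ref{l3}, $\|W_j-W_{j-1}R_j\|\le2\sigma+1/n\le2^{-j}$, which is \eqref{e24}. Writing $\chi(q_j(t))=e^{i\vartheta(t)}$, we get from \eqref{e36} the exact identity
\begin{equation}\label{e37}
\vartheta'=\frac1n{\rm Im}\frac{y_j'}{y_j}=\mu+\frac\eps n\,b(y_j,z).
\end{equation}
Put $\Omega_j(t)=\vartheta'(t)\,\Xi(q_{j-1}(t))$. By \eqref{e34}, $\|\Omega_j(t)\|\le2^{-j}$. We claim that
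\begin{equation}\label{e38}
W_j'=(\Omega_1+\dots+\Omega_j)W_j .
\end{equation}
Indeed, along the curve, $\Phi'=(\Omega_1+\dots+\Omega_{j-1})\Phi$ by induction, since these matrices vanish on the new coordinate. Also $\Phi Z'=\vartheta'\Phi\Lambda Z=\Omega_j\Phi Z$. This proves \eqref{e38} and ends stage $j$.

\vspace{.25cm}
Finally, we pass to the limit. By \eqref{e34}, $A=A_0+\sum_{j\ge1}A_j$ is regular and $\|A-A_0\|_r\le\delta$. Summing \eqref{e35} and using $\langle A_0h,h\rangle\ge\frac12\|h_0\|^2$, we get $\langle dA(h),h\rangle\ge\frac14\|h_0\|^2$. This proves \eqref{e31}.

The curve $q=(p,y_1,y_2,\dots)$ is almost periodic, because $|y_j|\le2$ and the weights $4^{-j}$ are summable. Let $W=\lim W_j$ be given by Lemma \ref{l4}. By \eqref{e38}, $W'=(\sum_j\Omega_j)W$. For $\|\xi\|\le\frac18$ put $w=W\xi$ and $u=(q,w)$.

Deleting the last row of $W_l$ leaves $W_{l-1}$ multiplied on the right by a $2\times2$ matrix. Hence the first $j+2$ coordinates of $w(t)$ form a vector in the range of $W_j(t)$, of norm at most $\frac18$. This range is contained in that of the matrix $\Phi$ of stage $j$. Thus Lemma \ref{l5}(ii) applies to both fields $V_1,V_2$ of that stage. With \eqref{e36} and \eqref{e37} it gives
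$$A_j(u(t))=-y_j'(t){\bf e}_j-\Omega_j(t)w(t).$$
So $u'+Au=f$ holds in every coordinate. As $f-Au$ is continuous, $u$ is a $C^1$ solution in $X$.

For $\xi=0$ this solution is almost periodic. For $\|\xi\|=\frac18$ it is precompact and satisfies \eqref{e32}, by Lemma \ref{l4}. The last assertion follows from \eqref{e32}, because the distance between two solutions is nonincreasing.
\end{proof}

Together with Lemma \ref{l1}(i), this gives the characterization announced in the introduction.

\begin{corollary}\label{C1}
An almost periodic function has property {\rm(E)} if and only if it is periodic. The equivalence remains true if {\rm(E)} is tested only on monotone operators that are $C^\infty$ and globally Lipschitz.
\end{corollary}

The proof above uses new coordinates at every stage. For quasi-periodic forcing, the same finite set of coordinates can be used again and again.

\begin{theorem}\label{T2}
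Let $\dim H<\infty$, and let $f(t)=\tilde f(t\omega)$, where $\omega\in\R^d$, $\tilde f\in C^1(\T^d,H)$ and $\T=\R/2\pi\Z$. If $f$ is not periodic, there are an integer $l$ and a maximal monotone operator on $H^l\oplus\R^{32}$ for which \eqref{e12} has a bounded $C^1$ solution that is not asymptotically almost periodic.
\end{theorem}

\begin{proof}
Replace the torus by the closure of $\{t\omega\}$, and then by its quotient by the periods of $\tilde f$. We may thus assume that the components of $\omega$ are rationally independent and that the Fourier modes of $\tilde f$ generate $\Z^d$. Then $d\ge2$.

By \eqref{e21}, $p_k(t)=\tilde p_k(t\omega)$ with $\tilde p_k\in C^1(\T^d,H)$. The approximations in the first paragraph of the proof of Lemma \ref{l2} are convolutions along the flow. They commute with differentiation on $\T^d$, so they hold in $C^1(\T^d)$. Finitely many modes generate $\Z^d$, their characters embed $\T^d$, and embeddings are stable under $C^1$ perturbation. Hence $(\tilde p_0,\dots,\tilde p_{l-1})$ is an embedding for some $l$. Put $q=(p_0,\dots,p_{l-1})$ and $\hat\omega=(\omega_1,\omega_2)$. With $\varrho$ the distance on $\T^2$, we get
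\begin{equation}\label{e39}
\varrho(t\hat\omega,s\hat\omega)\le C\|q(t)-q(s)\| .
\end{equation}
Also $q'+L_lq=f$, where $L_l$ is the compression of $L$ to $H^l$, and $\langle L_lx,x\rangle\ge\frac12\|x\|^2$.

\vspace{.25cm}
Let $\partial=\hat\omega\cdot\nabla$, and let $\mathcal D=\hat\omega\cdot(\nabla_\theta+\nabla_{\theta'})$ act on functions on $\T^2\times\T^2$. For a smooth horizontal $\Psi:\T^2\to\C^{16\times2}$ put
$$[\Psi]=\sup_{\theta\ne\theta'}\frac{\|\mathcal D(\Psi(\theta)^*\Psi(\theta'))\|}{\varrho(\theta,\theta')^2}.$$
Call $\Psi$ \emph{free} if the real and imaginary parts of the columns of $\Psi$, $\partial_{\theta_1}\Psi$ and $\partial_{\theta_2}\Psi$ are, at each point, twelve linearly independent vectors of $\R^{16}$.

Let $c(\theta)=\frac12(\cos\theta_1,\sin\theta_1,\cos\theta_2,\sin\theta_2)$, and let $\Psi_0$ have the columns $(c,ic,0,0)$ and $(0,0,c,ic)$. It is horizontal and free, and $[\Psi_0]=0$.

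Suppose that $\Psi_{j-1}$ is horizontal and free. The orthogonal complement of its twelve vectors is a real bundle of rank four over a surface, so it has a smooth unit section $\nu$. Since $\nu$ is real, $\nu^*d\nu=0$. Differentiating $\Psi_{j-1}^*\nu=0$ gives $\Psi_{j-1}^*d\nu=0$. Thus $\Phi=(\Psi_{j-1},\nu)$ is horizontal. Use \eqref{e22} with $v=v_j$, and set
$$\Psi_j=\Phi Z(\chi),\qquad\chi=e^{ik\cdot\theta},\qquad k\in\Z^2,\qquad\mu_j=k\cdot\hat\omega>0 .$$
By Lemma \ref{l3}, $\Psi_j$ is horizontal.

We check that $\Psi_j$ is free for large $M$, uniformly in $k$. The span of the twelve vectors is unchanged by a constant change of basis in $\C^2$, and by multiplication of a column by a smooth phase. If $v^\perp$ is a unit vector with $v^*v^\perp=0$, then
$$\Psi_jv^\perp=\Psi_{j-1}v^\perp,\qquad\bar\chi\Psi_jv=\rho\Psi_{j-1}v+\sigma\bar\chi^{M+1}\nu .$$
After projection orthogonally to $\nu(\theta)$, the second vector and its partial derivatives become $\rho\Psi_{j-1}v$ and $\rho\,\partial_{\theta_i}\Psi_{j-1}v+\sigma\bar\chi^{M+1}\partial_{\theta_i}\nu$. As $M\to\infty$, they converge to the old vectors uniformly in $k$ and $\theta$. So independence persists.

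\vspace{.25cm}
Next, we estimate $[\Psi_j]$. The function $\Delta=\Phi(\theta)^*\Phi(\theta')-I$ vanishes on the diagonal together with its first derivatives, and so does $\mathcal D\Delta$. Hence $\|\Delta\|,\|\mathcal D\Delta\|\le C_\Phi\varrho^2$. Write $Z_\theta=Z(e^{ik\cdot\theta})$. Then
$$\Psi_j(\theta)^*\Psi_j(\theta')=Z_\theta^*Z_{\theta'}+Z_\theta^*\Delta Z_{\theta'} .$$
The first term depends only on $\theta-\theta'$, so $\mathcal D$ annihilates it. The upper block of $Z$ has norm at most $1$, its last row has norm $\sigma$, and $\|\partial Z_\theta\|\le M\mu_j$. The upper left block of $\mathcal D\Delta$ has norm at most $[\Psi_{j-1}]\varrho^2$. It follows that
$$[\Psi_j]\le[\Psi_{j-1}]+C_\Phi(3\sigma+2M\mu_j).$$
For $W_j(t)=\Psi_j(t\hat\omega)$, Lemma \ref{l3} also gives
$$\|W_j-W_{j-1}R_j\|\le2\sigma,\qquad\|W_j'-W_{j-1}'R_j\|\le2\sigma\sup\|\partial\Phi\|+M\mu_j .$$
None of these bounds involves the size of $k$. Choose $M$ large, and then $k$ with $\mu_j$ small, so that \eqref{e23} is respected, $[\Psi_j]\le[\Psi_{j-1}]+2^{-j}$, and the last two bounds are at most $2^{-j}$.

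\vspace{.25cm}
Now Lemma \ref{l4} applies. Moreover $W_j'U_j^*$ converges uniformly, so $W_j\to W$ in $C^1$ on bounded intervals. Put $w=W\xi$. Since $\|w\|$ is constant and $[\Psi_j]\le1$ for all $j$,
$$\langle w'(t)-w'(s),w(t)-w(s)\rangle=-(\partial_t+\partial_s)\langle w(t),w(s)\rangle\le\|\xi\|^2\varrho(t\hat\omega,s\hat\omega)^2 .$$
By \eqref{e39}, for small $\xi\ne0$ the right side is at most $\frac12\|q(t)-q(s)\|^2$. Therefore
$$\big\{\big((q(t),w(t)),\,(L_lq(t),-w'(t))\big):t\in\R\big\}$$
is the graph of a monotone operator on $H^l\oplus\C^{16}$. Let $A$ be a maximal monotone extension. Then $u=(q,w)$ is a bounded solution of \eqref{e12}, and by Lemma \ref{l4} it is not asymptotically almost periodic.
\end{proof}

\begin{corollary}\label{C2}
Let $\omega\in\R$, and let $e$ be a unit vector of $\R^{36}$. All bounded solutions of
$$u'+Au\ni(\cos t+\cos\omega t)\,e$$
are asymptotically almost periodic for every maximal monotone $A$ on $\R^{36}$ if and only if $\omega$ is rational.
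\end{corollary}

\begin{proof}
The rational case is Lemma \ref{l1}(i). For irrational $\omega$, take $H=\R e$. Then
$$p_k(t)=\sum_{\lambda=\pm1,\pm\omega}\big(2(1+i\lambda)\big)^{-k-1}e^{i\lambda t}\,e .$$
By the Vandermonde determinant, $p_0,\dots,p_3$ determine the four exponentials linearly. So $l=4$ is admissible in the proof of Theorem \ref{T2}.
\end{proof}

\begin{remark}
In both theorems the operator depends on $f$. Theorem {\rm\ref{T1}} gives smoothness in infinite dimension, while Theorem {\rm\ref{T2}} gives finite dimension without a smoothness claim. We have not tried to minimize the dimension. Some enlargement of $H$ is necessary in general, by the positive result {\rm\cite{Haraux87}} in the plane.
\end{remark}

\section{Applications}

In this section $(f_n)_{n\in\Z}$ is an almost periodic sequence in $H$.

\subsection{Forced iteration of a nonexpansive mapping}

Consider the explicit iteration
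\begin{equation}\label{e41}
x_{n+1}=Sx_n+f_n,\qquad n\ge0 .
\end{equation}

\begin{theorem}\label{T3}
All precompact orbits of \eqref{e41} are asymptotically almost periodic, for every nonexpansive $S$ on every Hilbert space containing $H$, if and only if $(f_n)$ is periodic. In the nonperiodic case, the counterexample can be chosen to have an almost periodic orbit as well.
\end{theorem}

\begin{proof}
If $(f_n)$ has period $m$ and $k\equiv l$ modulo $m$, then $\sup_{n\ge0}\|x_{n+k}-x_{n+l}\|\le\|x_k-x_l\|$. So Lemma \ref{l1}(ii) applies to every precompact orbit.

Suppose that $(f_n)$ is not periodic, and put $f(n+s)=f_n\sin\pi s$ for $0\le s\le1$. This function is almost periodic and vanishes on $\Z$. An irrational period would force $f=0$, and a rational period would make $(f_n)$ periodic. Hence $f$ is not periodic. Take $A$ and $u$ from Theorem \ref{T1}.

For $z\in H$ and $x\in X$, let $\Gamma_s(z,x)$ be the value at time $s$ of the solution of $y'+Ay=z\sin\pi t$ with $y(0)=x$. For two such solutions $y,\tilde y$, inequality \eqref{e31} gives $\frac d{dt}\|y-\tilde y\|^2\le2\|z-\tilde z\|^2\sin^2\pi t$. Therefore
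\begin{equation}\label{e42}
\|\Gamma_s(z,x)-\Gamma_s(\tilde z,\tilde x)\|^2\le\|z-\tilde z\|^2+\|x-\tilde x\|^2,\qquad0\le s\le1 .
\end{equation}
Thus $S(z,x)=(0,\Gamma_1(z,x))$ is nonexpansive on $H\oplus X$. With the forcing placed in the first summand, $x_n=(f_{n-1},u(n-1))$ is a precompact orbit of \eqref{e41}.

If this orbit were asymptotically almost periodic, \eqref{e42} would make the forward integer translates of $u$ precompact in the supremum norm on $[0,\infty)$. Since $u'$ is bounded, all forward translates would be precompact. By Lemma \ref{l1}(ii), this contradicts \eqref{e32}. The almost periodic solution in Theorem \ref{T1} gives an almost periodic orbit in the same way.
\end{proof}

\subsection{General viscosity implicit midpoint rule with forcing}

The situation changes when $S$ is evaluated at the midpoint:
\begin{equation}\label{e43}
y_{n+1}=S\Big(\frac{y_n+y_{n+1}}2\Big)+f_n .
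\end{equation}
Let $\mathcal P$ be the set of almost periodic solutions of \eqref{e43} on $\Z$. It takes the place of the fixed point set of $S$. We write $\mathcal M$ for the mean value of an almost periodic sequence, and $\bar y_n=\frac12(y_n+y_{n+1})$.

\begin{theorem}\label{T4}
Let $S:H\to H$ be nonexpansive and suppose that $\mathcal P\ne\emptyset$.
\begin{enumerate}
\item[(a)] Every precompact orbit of \eqref{e43} is asymptotic to an element of $\mathcal P$.
\item[(b)] Let $0<\gamma<\bar\gamma/\alpha$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$. If
$$x_{n+1}=\alpha_n\gamma Q(x_n)+(I-\alpha_nB)\Big[S\Big(\frac{x_n+x_{n+1}}2\Big)+f_n\Big],\qquad n\ge0,$$
then $\|x_n-z_n\|\to0$, where $z$ is the unique element of $\mathcal P$ such that
\begin{equation}\label{e44}
\mathcal M\{\langle(B-\gamma Q)z_n,\,y_n-z_n\rangle\}\ge0\qquad\text{for all }y\in\mathcal P.
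\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix for the moment any $z\in\mathcal P$. Put $T_nx=S(\bar z_n+x)-S(\bar z_n)$. These mappings are nonexpansive, and their common fixed points form a closed convex set $K\ni0$. We claim that
\begin{equation}\label{e45}
x_l\rightharpoonup x\ \text{ and }\ x_l-T_{n_l+i}x_l\to0\ \text{ for each }i\ge0\quad\Longrightarrow\quad x\in K .
\end{equation}
Indeed, fix $m\in\Z$ and $\eps>0$. Every sufficiently long block of integers contains an $n$ with $\|\bar z_n-\bar z_m\|\le\eps$, and then $\sup_x\|T_nx-T_mx\|\le2\eps$. Hence $x_l-T_mx_l\to0$, and Lemma \ref{l1}(iii) gives $T_mx=x$.

For an orbit $y$ of \eqref{e43}, the difference $d_n=y_n-z_n$ satisfies $d_{n+1}=T_n\bar d_n$. The parallelogram law gives
$$\|d_{n+1}-c\|^2+\tfrac12\|d_{n+1}-d_n\|^2\le\|d_n-c\|^2,\qquad c\in K .$$
So $d_{n+1}-d_n\to0$, and $d_n-T_{n+i}d_n\to0$ for each $i$. If $y$ is precompact, then $(d_n)$ has a cluster point, which lies in $K$ by \eqref{e45}. The last inequality shows that $(d_n)$ converges to it. Since $z+K\subset\mathcal P$, this proves (a).

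A convergent almost periodic sequence is constant, so in fact $\mathcal P=z+K$. The mapping $c\mapsto\mathcal M\{(B-\gamma Q)(z_n+c)\}$ is Lipschitz and strongly monotone. Its variational inequality on $K$ therefore has a unique solution, and so does \eqref{e44}. From now on $z$ is that solution, and $T_n$ and $K$ are defined from it.

\vspace{.25cm}
To prove (b), put $d_n=x_n-z_n$ and $e_n=\gamma Q(z_n)-Bz_{n+1}$. By \eqref{e44}, the mean $e=\mathcal M\{e_n\}$ satisfies $\langle e,c\rangle\le0$ for $c\in K$. We have
\begin{equation}\label{e46}
d_{n+1}=(I-\alpha_nB)T_n\bar d_n+\alpha_n\gamma\big(Q(x_n)-Q(z_n)\big)+\alpha_ne_n .
\end{equation}
Fix $\beta\in(\gamma\alpha,\bar\gamma)$ and put $\lambda=\beta-\gamma\alpha$. For large $n$ we have $\|I-\alpha_nB\|\le1-\beta\alpha_n$, and hence
\begin{equation}\label{e47}
\|d_{n+1}-\alpha_ne_n\|\le(1-\beta\alpha_n)\|\bar d_n\|+\gamma\alpha\alpha_n\|d_n\| .
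\end{equation}
If $\|d_{n+1}\|\ge\|d_n\|$, this gives $\lambda\|d_{n+1}\|\le\|e_n\|$. Thus $\|d_n\|\le R$ for some $R$ and all $n$.

Write $s_n=\|d_n\|^2$ and $\Delta_n=\|d_{n+1}-d_n\|$. Squaring \eqref{e47} and using convexity gives
$$s_{n+1}\le(1-\beta\alpha_n)\|\bar d_n\|^2+\gamma\alpha\alpha_ns_n+2\alpha_n\langle e_n,d_{n+1}\rangle .$$
Since $\|\bar d_n\|^2=\frac12(s_n+s_{n+1})-\frac14\Delta_n^2=s_n+O(\Delta_n)$, we obtain
\begin{equation}\label{e48}
s_{n+1}\le(1-2\lambda\alpha_n)s_n-\tfrac12\Delta_n^2+4\alpha_n\langle e_n,d_n\rangle+O(\alpha_n\Delta_n).
\end{equation}

Fix $\eps>0$. There is an integer $l$ such that
\begin{equation}\label{e49}
\langle e,x\rangle\le\eps+l\max_{0\le i<l}\|x-T_{n+i}x\|\qquad\text{for all }n\text{ and all }\|x\|\le R .
\end{equation}
Otherwise, a weak cluster point of counterexamples for $l=1,2,\dots$ would lie in $K$ by \eqref{e45} and satisfy $\langle e,x\rangle\ge\eps$. Increase $l$ so that every average of $l$ consecutive terms $e_n$ is within $\eps$ of $e$.

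On the block $kl\le n<(k+1)l$, put $a_k=\alpha_{kl}$, $b_k=\sum|\alpha_{n+1}-\alpha_n|$ and $D_k=\max\Delta_n$. The implied constants below may depend on $l$. By \eqref{e46},
$$\max_{0\le i<l}\|d_{kl}-T_{kl+i}d_{kl}\|=O(D_k+a_k+b_k).$$
Sum \eqref{e48} over the block and apply \eqref{e49} to $x=d_{kl}$. This gives
\begin{align*}
s_{(k+1)l}&\le(1-2\lambda la_k)s_{kl}+4la_k(1+R)\eps-\tfrac12D_k^2+O(a_kD_k+a_k^2+b_k)\\
&\le(1-2\lambda la_k)s_{kl}+4la_k(1+R)\eps+O(a_k^2+b_k).
\end{align*}
By hypothesis, $a_k\to0$, and either $\sum b_k<\infty$ or $b_k=o(a_k)$. In both cases $\sum a_k=\infty$. Apply Lemma \ref{l1}(iv) to the positive part of $s_{kl}-2(1+R)\eps/\lambda$. We find $\limsup_ks_{kl}\le2(1+R)\eps/\lambda$. By \eqref{e48}, $s_{n+1}\le s_n+O(\alpha_n)$, so the same bound holds for $\limsup_ns_n$. Since $\eps$ is arbitrary, $s_n\to0$.
\end{proof}

\begin{remark}
For $f_n=0$ and $S$ with a fixed point, $\mathcal P$ is the fixed point set of $S$, and \eqref{e44} is the variational inequality of Marino and Xu {\rm\cite{Marino}}. Theorem {\rm\ref{T4}(b)} then reduces to the strong convergence of \eqref{e11} stated in {\rm\cite{Rizvi}}.
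\end{remark}

\vspace{.4cm}
\noindent{\bf Conclusion:} Periodicity is the exact condition on an almost periodic forcing term under which monotonicity alone makes precompact solutions asymptotically almost periodic. No smoothness or arithmetic assumption on the forcing can replace it, and the same holds for the explicit iteration of nonexpansive mappings. The implicit midpoint rule for a nonexpansive mapping is not subject to this restriction: whenever it has an almost periodic orbit, its general viscosity version converges strongly to one.

\end{document}
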